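# On the Limits of Privacy from Sampling in Synthetic Data Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthetic data generator can be differentially private without perturbing its parameters, provided that they stay secret and only sampled records are published. We determine, up to logarithmic factors and over all generators, how much this can achieve for means and covariances. Suppose that $m$ records are generated from a table with $n$ rows, $d$ bounded attributes and approximate rank $r$. For every list of column histograms, the minimax Fréchet error has three levels. If $n\varepsilon\ll\sqrt{dr\min\{m,r\}}$, no generator beats one that ignores the data. If $\sqrt{drm}\ll n\varepsilon\ll r\sqrt d$, the error stays at an explicit constant, which a noise-free Gaussian generator attains. If $n\varepsilon\gg r\sqrt d$, the error vanishes. Thus hiding the model saves a factor $\sqrt{r/m}$ in sample size for $m\le r$, down to the Gaussian error and no further. In particular, sampling from a Gaussian and clipping is minimax optimal on tables in $[-1,1]^d$ when $d\sqrt m\ll n\varepsilon\ll d^{3/2}$. The lower bounds need no computational assumption.

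## 1 Introduction

A data holder who shares synthetic data fits a model, samples records from it, and publishes the records. The usual way to obtain differential privacy is to make the fitted model private. This protects an object that is often never published.

Miura et al. [19] studied the alternative of keeping the model secret and relying on the randomness of sampling. Their generator draws from the Gaussian with the mean and covariance of the data, and clips the result to $[-1,1]^d$. They proved Rényi differential privacy on datasets whose covariance is bounded below. They suggested combining this effect with parameter noise, and left more advanced generators for future work.

This raises three questions. Does hiding the model ever allow something that is impossible when the model is published? Could a more advanced generator be more accurate than the Gaussian one? How many records can the best generator release, with or without noise in its parameters?

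In this paper, we answer these questions for the statistics that the Gaussian generator is designed to preserve. A generator may fit any model by any randomized procedure, and only its $m$ samples have to be private. We measure the error of the model by the Fréchet distance, the standard comparison of means and covariances for generative models [7, 13]. The records must be valid: for example, they must lie in a given range, take categorical values, or have the correct one-way marginals.

Theorem 3.1 gives the following picture, up to logarithmic factors.

| Sample size | Minimax squared error | Attained by |
|---|---|---|
| $n\varepsilon\ll\sqrt{dr\min\{m,r\}}$ | $\Gamma_0$ | ignoring the data |
| $\sqrt{drm}\ll n\varepsilon\ll r\sqrt d$ | $\Gamma$ | noise-free Gaussian sampling |
| $n\varepsilon\gg r\sqrt d$ | $0$ | a private model |

Here $\Gamma$ is the least cost of transporting a Gaussian, or a scale mixture of Gaussians, to valid attribute values one column at a time. The result holds for every list of column histograms, and it answers the three questions.

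- Hiding the model gives a polynomial advantage. In the middle regime, every generator that publishes its model has the trivial error $\Gamma_0$.
- The error caused by clipping or rounding a Gaussian is unavoidable throughout that regime. Improving it by any constant requires as much data as publishing a nearly perfect model, even if only one record is released.
- In that regime, the number of records that can be released is about $(n\varepsilon)^2/(dr)$ for the best generator. Combining parameter noise with sampling does not increase it.

The upper bound uses a spectral filter, which reduces the dependence on the dimension in [19] from $d$ to $\sqrt{dr}$ and removes the eigenvalue assumption. The lower bounds use clustered datasets. We show that independent samples from any useful model span a subspace correlated with many clusters. We also show that a valid record with error below $\Gamma$ must be strongly correlated with a single cluster. Fingerprinting arguments limit both kinds of correlation.

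## 2 Preliminaries

In this section, we fix the model and collect the known facts that we use.

### 2.1 Notations

Fix $q\ge1$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^q$. A record is a vector $x\in\mathbb B^d$. The case $q=1$ gives numerical attributes in $[-1,1]$, and one-hot vectors give categorical attributes.

We write $|\cdot|$ for the Euclidean norm and ${}^tx$ for the transpose. For records, we use the normalized inner product
$$\langle x,y\rangle=\frac1d\sum_{j=1}^d x_j\cdot y_j,\qquad \|x\|^2=\langle x,x\rangle .$$
The Wasserstein distance $W_2$ refers to $\|\cdot\|$ for laws of records and to $|\cdot|$ for laws of single attributes.

We identify a dataset $D\in(\mathbb B^d)^n$ with its empirical law. Its covariance matrix $\Sigma_D$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We set
$$\operatorname{tail}_r(D)=\frac1d\sum_{i>r}\lambda_i .$$
This is the least mean squared $\|\cdot\|$-distance from $D$ to an affine subspace of dimension $r$. For a $qd\times qd$ matrix, $\operatorname{diag}$ keeps the $d$ diagonal blocks of size $q\times q$ and sets the other entries to zero.

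### 2.2 Differential Privacy

Two datasets are **neighboring** if they differ in the value of one record.

**Definition 2.1 (Differential privacy).** A mechanism $\mathcal M$ is **$(\varepsilon,\delta)$-DP** if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighboring $D,D'$ and all events $E$. It is **$(\alpha,\varepsilon)$-RDP** if the Rényi divergence satisfies $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\varepsilon$ for all neighboring $D,D'$.

**Proposition 2.2 ([8, 18]).** Both notions are preserved by post-processing. RDP parameters of the same order add under composition. An $(\alpha,\varepsilon)$-RDP mechanism is $(\varepsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP. An $(\varepsilon,\delta)$-DP mechanism satisfies the DP inequality with parameters $(h\varepsilon,he^{h\varepsilon}\delta)$ for datasets that differ in $h$ records.

### 2.3 Synthetic Data Generation with a Hidden Model

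**Definition 2.3 (Profile).** A **profile** specifies two objects for each column $j$:

- a histogram $F_j$, which is the empirical law of a list of $n$ points of $\mathbb B$;
- a weakly closed convex set $\mathcal H_j$ of laws on $\mathbb B$, with $F_j\in\mathcal H_j$.

The set $\mathcal H_j$ describes valid outputs. Taking all laws on a closed set $\Omega_j$ prescribes a range or a set of categories. Taking $\mathcal H_j=\{F_j\}$ prescribes the marginal, as in a copula model.

Let $\mu_j$ and $\Sigma_j$ be the mean and covariance of $F_j$. Set $\mu=(\mu_j)_j$ and $s^2=\frac1d\sum_j\operatorname{tr}\Sigma_j\le1$. We treat the profile as public. This strengthens the lower bounds and isolates the cost of the dependence between columns.

**Definition 2.4 (Generator).** A **generator of size $m$** maps $D$, possibly at random, to a law $Q$ on $\mathbb B^d$, called the **model**. It outputs $m$ independent draws from $Q$. For $m=\infty$, it outputs $Q$ itself.

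The generator is **noise-free** if $Q$ is a deterministic function of $D$. It is **valid** if the $j$-th marginal of $Q$ belongs to $\mathcal H_j$ for all $j$ whenever $D$ has histograms $F_1,\dots,F_d$.

Privacy is required of the output only, on all datasets in $(\mathbb B^d)^n$. A mechanism that publishes an arbitrary synthetic table is covered by taking $Q$ to be the empirical law of that table and $m=\infty$.

### 2.4 Properties of the Fréchet Distance

For laws $P,Q$ of records, the **Fréchet distance** is defined by
$$\operatorname{Fr}^2(P,Q)=\frac1d\Big(|\mu_P-\mu_Q|^2+\operatorname{tr}\Sigma_P+\operatorname{tr}\Sigma_Q-2\operatorname{tr}\big(\Sigma_P^{1/2}\Sigma_Q\Sigma_P^{1/2}\big)^{1/2}\Big).$$
It equals the $W_2$ distance between the Gaussians with these moments [7].

**Proposition 2.5.** The distance $\operatorname{Fr}$ satisfies the triangle inequality, and the following statements hold.

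1. $\operatorname{Fr}(P,Q)\le W_2(P,Q)$.
2. If the means agree, then $\operatorname{Fr}^2(P,Q)\le\frac1d\|\Sigma_P-\Sigma_Q\|_1$, where $\|\cdot\|_1$ is the trace norm.
3. A vector $Y\sim Q$ can be coupled with a vector $Z$ that has the mean and covariance of $P$ and satisfies $\mathbb E\|Y-Z\|^2=\operatorname{Fr}^2(P,Q)$.

*Proof.* Statement 1 is Gelbrich's inequality [10]. For statement 2, couple the two Gaussians through one standard Gaussian vector, and apply the Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ [22]. For statement 3, take a jointly Gaussian optimal coupling $(Y',Z')$ of the two Gaussians. Write $Z'$ as an affine function of $Y'$ plus independent noise, and substitute $Y$ for $Y'$. All first and second moments are unchanged. ∎

## 3 Main Theorem

Let $G_j\sim\mathcal N(0,\Sigma_j)$. The two error levels of a profile are
$$\Gamma_0=s^2+\frac1d\sum_{j}\min_{H\in\mathcal H_j}\mathbb E_{y\sim H}|y-\mu_j|^2,\qquad
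\Gamma=\inf_S\ \frac1d\sum_j\min_{H\in\mathcal H_j}W_2^2\big(H,\ \mu_j+SG_j\big).$$
The infimum is over random variables $S\ge0$ that are independent of the $G_j$ and satisfy $\mathbb ES^2=1$. Independent couplings show that $\Gamma\le\Gamma_0\le2$. They also show that a valid generator which ignores the data achieves $\operatorname{Fr}^2\le\Gamma_0$.

Let $\mathcal D_{r,\eta}$ be the set of datasets with histograms $F_1,\dots,F_d$ and $\operatorname{tail}_r\le\eta$. For $r=qd$, the tail condition is empty. The **minimax error** is
$$\mathcal E=\inf\ \sup_{D\in\mathcal D_{r,\eta}}\mathbb E\operatorname{Fr}^2(D,Q),$$
where the infimum is over valid $(\varepsilon,\delta)$-DP generators of size $m$. We write $L=\log(1/\delta)$.

**Theorem 3.1.** For every $q\ge1$ and $\eta\in(0,1)$, there are constants $c,C>0$ with the following property. Let
$$n,d\ge C,\qquad C\le r\le qd,\qquad 1\le m\le\infty,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le c/n.$$
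Then the following statements hold for every profile.

- **(i)** If $n\varepsilon\le c\sqrt{dr\min\{m,r\}}$, then $\mathcal E\ge\Gamma_0-\eta$.
- **(ii)** If $n\varepsilon\le c\,r\sqrt{d/\log d}$, then $\mathcal E\ge\Gamma-\eta$.
- **(iii)** If $n\varepsilon\ge C\sqrt{dr}\,(\sqrt{mL}+L)$, then a noise-free generator achieves $\mathcal E\le\Gamma+40\sqrt\eta$.
- **(iv)** If $n\varepsilon\ge Cr\sqrt{dL}$, then a generator that publishes its model achieves $\mathcal E\le12\eta$.

For fixed $\eta$, the sample size needed for a target error between $\Gamma$ and $\Gamma_0$ is therefore $\tilde\Theta(\sqrt{dr\min\{m,r\}}/\varepsilon)$. For a target between $0$ and $\Gamma$, it is $\tilde\Theta(r\sqrt d/\varepsilon)$ for every $m$. Here the target must be separated from the endpoints by the slack in the theorem. When $m\ge r$, hiding the model saves at most logarithmic factors.

For range constraints, the scale $S$ is unnecessary.

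**Proposition 3.2.** If $\mathcal H_j$ consists of all laws on a closed convex set $\Omega_j$, then
$$\Gamma_0=s^2,\qquad\Gamma=\frac1d\sum_j\mathbb E\operatorname{dist}^2(\mu_j+G_j,\Omega_j).$$

*Proof.* Since $\mu_j\in\Omega_j$, the formula for $\Gamma_0$ is immediate. For fixed $S$, the best $H$ is obtained by nearest-point projection. Let $h\ge0$ be the support function of $\Omega_j-\mu_j$. For $t\ge0$,
$$\operatorname{dist}^2(\mu_j+\sqrt t\,z,\Omega_j)=\sup_u\big\{t(2u\cdot z-|u|^2)-2\sqrt t\,h(u)\big\}.$$
This is convex in $t$. By Jensen's inequality applied to $t=S^2$, the choice $S=1$ is optimal. ∎

Define the second moment around the public mean by
$$K_D=\frac1n\sum_{x\in D}(x-\mu)\,{}^t(x-\mu).$$
It equals $\Sigma_D$ when $D$ has the prescribed histograms. The following corollary concerns the generator of [19], centered at $\mu$ and with a ridge in place of the eigenvalue assumption.

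**Corollary 3.3.** Let $q=1$, $r=d$ and $\Omega_j=[-1,1]$, with the parameters as in Theorem 3.1. Draw $m$ records from $\mathcal N(\mu,K_D+\eta I)$ and clip them.

This generator satisfies $\operatorname{Fr}(D,Q)\le\sqrt\Gamma+\sqrt\eta$ on every dataset with the prescribed histograms. It is $(\varepsilon,\delta)$-DP when $n\varepsilon\ge(36d/\eta)(\sqrt{mL}+L)$.

If $n\varepsilon\le c\,d^{3/2}/\sqrt{\log d}$, every private generator has worst-case squared error at least $\Gamma-\eta$. Every private generator that publishes its model then has worst-case squared error at least $s^2-\eta$.

*Proof.* Clipping is 1-Lipschitz, so the error bound follows from Propositions 2.5 and 3.2. Neighboring datasets satisfy $\|K_D-K_{D'}\|_F\le6d/n$, so Lemma 4.1 below applies with $\tau=6d/\eta$. The lower bounds are (ii) and (i). ∎

## 4 Proof of Theorem 3.1

We first prove the upper bounds (Section 4.1). Next, we construct one family of hard datasets (Section 4.2). We use it to prove (i) in Section 4.3 and (ii) in Section 4.4. The symbol $C_1$ denotes a constant that depends only on $q$ and $\eta$ and may change from line to line. We take $c$ small enough that $L\ge1$.

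### 4.1 Upper Bounds

**Lemma 4.1 (Privacy of Gaussian samples).** Let $V_D$ be positive-definite matrices such that
$$\|V_D^{-1/2}(V_{D'}-V_D)V_D^{-1/2}\|_F\le\tau/n$$
for all neighboring $D,D'$. Then $m$ draws from $\mathcal N(0,V_D)$ are $(\alpha,\alpha m\tau^2/n^2)$-RDP for $1<\alpha\le n/(2\tau)$. They are $(\varepsilon,\delta)$-DP if $n\varepsilon\ge6\tau(\sqrt{mL}+L)$.

*Proof.* Let $e_i$ be the eigenvalues of the matrix inside the norm, so that $\alpha|e_i|\le1/2$. By the formula of Gil et al. [12], the Rényi divergence for one draw is
$$\frac1{2(\alpha-1)}\sum_i\big(\alpha\log(1+e_i)-\log(1+\alpha e_i)\big).$$
As a function of the order, the $i$-th summand vanishes at $0$ and $1$ and has second derivative at most $4e_i^2$ on $[0,\alpha]$. It is therefore at most $2e_i^2\alpha(\alpha-1)$. Composition gives the RDP bound. For the last claim, apply Proposition 2.2 with $\alpha=1+2L/\varepsilon\le3L/\varepsilon$. ∎

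We now define the noise-free generator. Set
$$\theta=\frac{\eta d}{r},\qquad\sigma=\frac\eta q,\qquad f(\lambda)=\min\{\sqrt\lambda,\ \lambda/\sqrt\theta\},$$
$$A_D=f(K_D),\qquad V_D=A_D^2+\operatorname{diag}(K_D-A_D^2)+\sigma I .$$
Since $A_D^2\preceq K_D$, we have $V_D\succeq A_D^2+\sigma I$. The filter $f$ suppresses the directions of small variance. The block-diagonal term restores the covariance of each column.

**Lemma 4.2 (Sensitivity of the filtered covariance).** Let $\tau=48q\eta^{-3/2}\sqrt{dr}$. If $n\ge\tau$, then $V_D$ satisfies the assumption of Lemma 4.1.

*Proof.* Omit the subscript $D$, and use primes for a neighboring dataset. We have $\|K'-K\|_F\le6d/n$ and $\|\operatorname{diag}(K'-K)\|_F\le6\sqrt d/n$.

The function $f$ is $\theta^{-1/2}$-Lipschitz. With orthonormal eigenbases $(w_i)$ and $(w'_l)$ of $K$ and $K'$,
$$\|f(K')-f(K)\|_F^2=\sum_{i,l}\big(f(\lambda_l')-f(\lambda_i)\big)^2(w_i\cdot w_l')^2\le\theta^{-1}\|K'-K\|_F^2 .$$
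Hence $\Delta=A'-A$ satisfies $\|\Delta\|_F\le u:=6\sqrt{dr/\eta}/n\le1$.

We have $A'^2-A^2=A\Delta+\Delta A+\Delta^2$, together with $\|V^{-1/2}A\|_{\rm op}\le1$ and $\|V^{-1/2}\|_{\rm op}\le\sigma^{-1/2}$. Thus
$$\|V^{-1/2}(A'^2-A^2)V^{-1/2}\|_F\le2u/\sqrt\sigma+u^2/\sigma\le3u/\sigma .$$

The diagonal blocks of $A^2$ and $A'^2$ are at most $4I$. Each block row of $A$ or $A'$ therefore has operator norm at most $2$. From $A'^2-A^2=A'\Delta+\Delta A$, we obtain $\|\operatorname{diag}(A'^2-A^2)\|_F\le4u$. The block-diagonal term of $V$ thus changes by at most $5u$, and contributes at most $5u/\sigma$. The total is $8u/\sigma=\tau/n$. ∎

*Proof of (iii).* Choose $S$ and $H_j\in\mathcal H_j$ with
$$\frac1d\sum_jW_2^2(H_j,\mu_j+SG_j)\le\Gamma+\eta .$$
Let $\nu_j$ be the law of $\mu_j+SG_j'$, where $G_j'\sim\mathcal N(0,\Sigma_j+\sigma I)$. It is within $W_2$ distance $\sqrt\eta$ of the law of $\mu_j+SG_j$. Let $\mathcal K_j$ be the Markov kernel of an optimal coupling from $\nu_j$ to $H_j$. These choices depend only on the profile.

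To generate a record, draw a fresh $S$ and $N\sim\mathcal N(0,V_D)$. Set $Z'=\mu+SN$, and apply $\mathcal K_j$ to each attribute $Z'_j$. The law $Q$ of the result is a deterministic function of $D$. Privacy follows from Lemmas 4.1 and 4.2 by post-processing.

Let $D\in\mathcal D_{r,\eta}$. Then $Z_j'\sim\nu_j$, so $Q$ is valid. Write $N=A_D\gamma+\gamma'$, where $\gamma$ is standard Gaussian and $\gamma'\sim\mathcal N(0,V_D-A_D^2)$ is independent of it. The vector $Z=\mu+S\Sigma_D^{1/2}\gamma$ has the mean and covariance of $D$.

Both $(\sqrt\lambda-f(\lambda))^2$ and $\lambda-f(\lambda)^2$ are at most $\min\{\lambda,\theta\}$. Hence
$$\mathbb E\|Z-Z'\|^2\le\frac2d\sum_i\min\{\lambda_i,\theta\}+q\sigma\le2\operatorname{tail}_r(D)+3\eta\le5\eta .$$
It follows that
$$\operatorname{Fr}(D,Q)\le\sqrt{5\eta}+\sqrt\eta+\sqrt{\Gamma+\eta}\le\sqrt\Gamma+5\sqrt\eta.$$
Squaring and using $\Gamma\le2$ proves (iii). ∎

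*Proof of (iv).* This part is the Gaussian mechanism of [9], followed by a consistency step as in [1]. Release $K_D+W$, where $W$ is symmetric with independent centered Gaussian entries on and above the diagonal. With standard deviation $12d\sqrt{\log(2/\delta)}/(n\varepsilon)$, this is $(\varepsilon,\delta)$-DP [8]. The standard norm bound for Gaussian matrices gives
$$\mathbb E\|W\|_{\rm op}\le C_1d^{3/2}\sqrt L/(n\varepsilon).$$

Among the laws with marginals $F_1,\dots,F_d$, publish a law $Q$ that minimizes $\|\Sigma_Q-K_D-W\|_{\rm op}$. For $D\in\mathcal D_{r,\eta}$, the dataset itself is a candidate. Thus $\|\Sigma_Q-\Sigma_D\|_{\rm op}\le2\|W\|_{\rm op}$, and the means and traces agree.

Set $\omega=2r\|W\|_{\rm op}/d$. Project both laws onto the affine subspace through $\mu$ spanned by the top $r$ eigenvectors of $\Sigma_D$. This moves $D$ by at most $\sqrt\eta$ and $Q$ by at most $\sqrt{\eta+\omega}$ in $W_2$. By Proposition 2.5(2), the projected laws are within Fréchet distance $\sqrt\omega$. Hence $\operatorname{Fr}^2(D,Q)\le6(\eta+\omega)$. For large $C$, we have $\mathbb E\omega\le\eta$. ∎

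### 4.2 Hard Datasets

Fix a valid $(\varepsilon,\delta)$-DP generator. We construct $R$ clusters of $k$ latent records each, and convert them into a dataset with exactly the prescribed histograms.

Set $\zeta=\eta/200$ and $\beta=\zeta^2$. Partition $\mathbb B$ into $J$ cells of diameter at most $\zeta$, and set $M=\lceil4J/\zeta^4\rceil$.

Consider a sample of size at least $M$ from the list defining $F_j$, drawn with or without replacement. Its cell frequencies are within expected total variation distance $\frac12\sqrt{J/M}$ of those of $F_j$. Its empirical law $\hat F$ therefore satisfies
$$\mathbb EW_2^2(\hat F,F_j)\le\zeta^2+2\sqrt{J/M}\le2\zeta^2. \tag{1}$$

A small constant $c_0\in(0,1)$ will be chosen at the end. The constants $C_1$ do not depend on it. Let $R_0=\min\{r,c_0d\}\ge c_0r/q$. For large $C$, we have $R_0\ge M$ and $n\ge M/\zeta^2$. Define
$$g=\Big\lfloor\min\Big\{\frac1\varepsilon,\frac{\zeta^2n}M\Big\}\Big\rfloor,\qquad
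R=M\Big\lfloor\frac{\min\{R_0,\zeta^2n/g\}}M\Big\rfloor,\qquad
k=\Big\lfloor\frac n{gR}\Big\rfloor .$$
These are positive integers. Using $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we obtain
$$R\le R_0,\qquad0\le n-gkR\le\zeta^2n,\qquad k\le\frac{4n\varepsilon}{R_0}+\frac6{\zeta^2}. \tag{2}$$

Independently for each $i\le R$ and $j\le d$, draw a law $P_{ij}$ on the support of $F_j$ from the Dirichlet distribution with parameter $\beta F_j$. Given these laws, draw independent **latent records** $x_{it}\sim\bigotimes_jP_{ij}$ for $t\le k$. Write $\mathbf x$ for the array of latent records.

Let $p_i$ be the mean of $\bigotimes_jP_{ij}$, and set
$$\bar x_i=\frac1k\sum_tx_{it},\qquad v=\frac{k+\beta}{k(1+\beta)},\qquad\xi_i=\frac{\bar x_i-\mu}{\sqrt v}.$$
Let $P^*$ be the uniform law on $\mu+\xi_1,\dots,\mu+\xi_R$.

**Lemma 4.3 (Latent records).** The attributes $\xi_{ij}$ are independent and centered, have covariance $\Sigma_j$, and satisfy $|\xi_{ij}|\le3$. Moreover, $\mathbb E\|x_{it}-\mu-\xi_i\|^2\le2\beta$ and
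$$\mathbb E[\bar x_i-p_i\mid\mathbf x]=\frac\beta{k+\beta}(\bar x_i-\mu). \tag{3}$$

*Proof.* By Dirichlet conjugacy, $\mathbb E[p_i\mid\mathbf x]=(\beta\mu+k\bar x_i)/(\beta+k)$. This gives (3).

The $j$-th attribute of a latent record has law $F_j$. Two records in one cluster have cross-covariance $\Sigma_j/(1+\beta)$ in this attribute. Their average over the cluster therefore has covariance $v\Sigma_j$, where $1\ge v\ge1/(1+\beta)\ge1/2$. By exchangeability, $\mathbb E\|x_{it}-\mu-\xi_i\|^2=2s^2(1-\sqrt v)\le2\beta$. ∎

Divide the clusters into groups of size $M$. A **block** consists of the $M$ latent records from one group that have the same index $t$. Assign $g$ rows of the dataset to each latent record, so that each block has $Mg$ rows.

For each column $j$, randomly divide the list defining $F_j$ into one part of size $Mg$ per block and a remainder. Do this independently of the latent variables. Within a block, assign the values in its part to its rows so as to minimize the total squared distance to the corresponding latent attributes. Use the remainders to fill the $n-gkR$ other rows. The resulting dataset $D$ has histograms $F_1,\dots,F_d$. Run the generator on $D$, and call its model $Q$.

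**Lemma 4.4 (Reduction to latent records).** As a function of $\mathbf x$, the output is $(M,\delta')$-DP for some $\delta'$ with $kR\delta'\le C_1n\delta$. The worst-case error of the generator on $\mathcal D_{r,\eta}$ is at least
$$\mathbb E\operatorname{Fr}^2(P^*,Q)-\eta/4 .$$

*Proof.* Changing one latent record changes at most $Mg$ rows, and $g\varepsilon\le1$. Group privacy gives the first claim with $\delta'=Mge^M\delta$.

Within a block, the latent values in column $j$ are independent draws from $F_j$. Applying (1) to these values and to the assigned part bounds the expected squared matching distance by $8\zeta^2$ per entry.

Couple each assigned row to the point $\mu+\xi_i$ of its cluster, and each remaining row to a uniformly chosen such point. By Lemma 4.3 and (2),
$$\mathbb EW_2^2(D,P^*)\le16\zeta^2+4\beta+25\zeta^2=45\zeta^2 .$$
The law $P^*$ lies in an affine subspace of dimension at most $r$. Hence $\Pr[D\notin\mathcal D_{r,\eta}]\le45\zeta^2/\eta$.

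We always have $\operatorname{Fr}(D,Q)\le2$ and $\operatorname{Fr}(P^*,Q)\le5$. By the triangle inequality, the expectations of their squares differ by at most $7\,\mathbb EW_2(D,P^*)\le49\zeta$. The total loss is at most $49\zeta+180\zeta^2/\eta\le\eta/4$. ∎

We will use privacy in the following form. Let $h\in[0,b]$ be a function of the output and the latent variables. Let $h'$ be the same function, except that the output is computed after replacing $x_{it}$ by a fresh draw from $\bigotimes_jP_{ij}$. Then
$$\mathbb Eh\le e^M\,\mathbb Eh'+b\delta'. \tag{4}$$
Given the laws $P_{ij}$ and the other latent records, the new output is independent of $x_{it}$. Under this conditioning, $x_{it}-p_i$ has independent centered attributes, each with covariance at most $I$.

Define $T:\mathbb R^R\to(\mathbb R^q)^d$ by $Ta=\sum_ia_i\xi_i$. Its adjoint is $T^*y=(\langle\xi_i,y\rangle)_i$. For an orthogonal projection $\Pi$, set
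$$\Psi(\Pi)=\sum_i\|\Pi\xi_i\|^2 .$$
For a synthetic record $Y$, write $\tilde Y=Y-\mu$, so that $\|\tilde Y\|\le2$.

**Lemma 4.5 (Representation of the error).** Define $\rho=\rho(\mathbf x,Q)$ by
$$\operatorname{Fr}^2(P^*,Q)=\frac1R\sum_i\|\xi_i\|^2+\mathbb E_Q\|\tilde Y\|^2-2\rho. \tag{5}$$
Then, for every orthogonal projection $\Pi$,
$$|\rho|\le2\sqrt{\Psi(\Pi)/R}+\big(\mathbb E_Q|T^*(I-\Pi)\tilde Y|^2\big)^{1/2}. \tag{6}$$

*Proof.* Fix $\mathbf x$ and $Q$, and take $Z$ from Proposition 2.5(3) with $P=P^*$. Then $\rho=\mathbb E\langle Z-\mu,\tilde Y\rangle$.

The vector $Z-\mu$ has the same second moments as a uniformly chosen $\xi_i$. It therefore lies in the range of $T$. Applying the pseudoinverse gives $Z-\mu=TU$ with $\mathbb E[U\,{}^tU]\preceq I/R$. In particular, $\mathbb E|U|^2\le1$ and $\mathbb E\|\Pi TU\|^2\le\Psi(\Pi)/R$. Apply the Cauchy–Schwarz inequality to both terms of
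$$\rho=\mathbb E\langle\Pi TU,\tilde Y\rangle+\mathbb E\big[U\cdot T^*(I-\Pi)\tilde Y\big].\qquad∎$$

### 4.3 The Number of Released Records

Set $m'=\min\{m,R\}$. For $0\le l\le m'$, let $\Pi_l$ project onto the span of the first $l$ centered synthetic records. When $m=\infty$, we draw these records from the published model. In either case, $\Pi_{m'}$ is a private projection of rank at most $m'$.

**Lemma 4.6 (Span of independent samples).** We have $\mathbb E\rho^2\le16\,\mathbb E\Psi(\Pi_{m'})/m'$.

*Proof.* Condition on $\mathbf x$, $Q$ and the first $l$ records. Let $Y\sim Q$ be the next record, and set $w=(I-\Pi_l)\tilde Y$. If $w\ne0$, then
$$\Psi(\Pi_{l+1})-\Psi(\Pi_l)=\frac{|T^*w|^2}{\|w\|^2}\ge\frac14|T^*w|^2 .$$
The inequality between the two ends also holds for $w=0$. Squaring (6) with $\Pi=\Pi_l$ and taking expectations gives
$$\mathbb E\rho^2\le\frac8R\,\mathbb E\Psi(\Pi_l)+8\,\mathbb E\big[\Psi(\Pi_{l+1})-\Psi(\Pi_l)\big].$$
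Average over $l=0,\dots,m'-1$. The second term telescopes. For the first term, use $\Psi(\Pi_l)\le\Psi(\Pi_{m'})$ and $m'\le R$. ∎

**Lemma 4.7 (Private projections).** For $\Pi=\Pi_{m'}$,
$$\mathbb E\Psi(\Pi)\le C_1\Big(\frac{R(k^2+m')}d+n\delta\Big).$$

*Proof.* Fix a cluster and omit its index. Put $y_t=x_t-\mu$ and $\bar y=\bar x-\mu$. Set
$$a^2=\mathbb E\|\Pi\bar y\|^2,\qquad\nu=e^Mm'/d+4\delta'.$$
A fixed projection of rank at most $m'$ maps $x_t-p$ to a vector of expected squared norm at most $m'/d$. By (4), we obtain $\mathbb E\|\Pi(x_t-p)\|^2\le\nu$. Since $y_t=\bar y+(x_t-p)-(\bar x-p)$, it follows that
$$(\mathbb E\|\Pi y_t\|^2)^{1/2}\le a+2\sqrt\nu .$$

Given $\mathbf x$, the projection is independent of $p$. Write $\bar y_{-t}=\bar y-y_t/k$. By (3),
$$\frac{\beta a^2}{k+\beta}=\mathbb E\langle\Pi\bar y,\bar x-p\rangle
=\frac1k\sum_t\Big(\mathbb E\langle\Pi\bar y_{-t},x_t-p\rangle+\frac1k\mathbb E\langle\Pi y_t,x_t-p\rangle\Big).$$
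The second term in parentheses is at most $(a+2\sqrt\nu)\sqrt\nu/k$.

For the first term, apply (4) to its absolute value, which is at most $4$. Let $\Pi'$ be the projection after resampling $x_t$. The pair $(\Pi',\bar y_{-t})$ has the same law as $(\Pi,\bar y_{-t})$, and it is conditionally independent of $x_t$. Also, $\mathbb E\langle w,x_t-p\rangle^2\le\|w\|^2/d$ for fixed $w$. The first term is therefore at most
$$\frac{e^M}{\sqrt d}\,\mathbb E\|\Pi\bar y_{-t}\|+4\delta'\le\frac{2e^M}{\sqrt d}(a+2\sqrt\nu)+4\delta' .$$

Multiplying by $k+\beta\le2k$, we obtain
$$\beta a^2\le(a+2\sqrt\nu)\Big(\frac{4e^Mk}{\sqrt d}+2\sqrt\nu\Big)+8k\delta' .$$
Solving this quadratic inequality gives $a^2\le C_1((k^2+m')/d+k\delta')$. Finally, use $\|\Pi\xi\|^2\le2\|\Pi\bar y\|^2$, sum over the clusters, and apply Lemma 4.4. ∎

*Proof of (i).* We have $R/m'\le r/\min\{m,r\}$ and $R/m'\le R\le c_0d$. Lemmas 4.6 and 4.7, together with (2), give
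$$\mathbb E\rho^2\le C_1\Big(c_0+\frac{(n\varepsilon)^2}{c_0^2\,dr\min\{m,r\}}+n\delta\Big).$$
Choose $c_0$ and then $c$ so that the right side is at most $(\eta/4)^2$.

Since $\mathbb E\|\xi_i\|^2=s^2$ and $Q$ is valid, (5) gives
$$\mathbb E\operatorname{Fr}^2(P^*,Q)\ge\Gamma_0-2\mathbb E\rho\ge\Gamma_0-\eta/2 .$$
Lemma 4.4 completes the proof. ∎

### 4.4 The Gaussian Error Level

Let $Y$ be the first synthetic record, and set $b=T^*\tilde Y\in\mathbb R^R$. We show that privacy makes every coordinate of $b$ small. The attributes of $Tb$ then look Gaussian, and a dual certificate converts this into a lower bound on the error.

**Lemma 4.8 (Correlation with a single cluster).** We have
$$\mathbb E\|b\|_\infty\le C_1\big(k\sqrt{(\log d)/d}+n\delta\big).$$

*Proof.* Choose a signed coordinate vector $w=w(\mathbf x,Y)$ with $w\cdot b=\|b\|_\infty$. Put $U_{it}=\langle\tilde Y,x_{it}-p_i\rangle$, so that $|U_{it}|\le4$. Given $\mathbf x$, the pair $(w,Y)$ is independent of the $p_i$. By (3), for every $h>0$,
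$$\frac{k\beta\sqrt v}{k+\beta}\,\mathbb E\|b\|_\infty=\mathbb E\sum_{i,t}w_iU_{it}\le kh+4\sum_{i,t}\Pr[|U_{it}|>h].$$
By (4) and Hoeffding's inequality,
$$\Pr[|U_{it}|>h]\le2e^Me^{-dh^2/32}+\delta'.$$
Take $h^2=96(\log d)/d$, and use $R\le d$ and $kR\delta'\le C_1n\delta$. ∎

For a continuous function $\phi_j$ on $\mathbb B$, define
$$\chi_j(z)=\min_{y\in\mathbb B}\big\{|y-\mu_j|^2-2(y-\mu_j)\cdot z+\phi_j(y)\big\}.$$
This function is 4-Lipschitz for every choice of $\phi_j$.

**Lemma 4.9 (Dual certificate).** There are functions $\phi_j$, depending only on the profile and $\zeta$, such that $\int\phi_j\,dH\le0$ for all $H\in\mathcal H_j$ and
$$s^2+\frac1d\sum_j\mathbb E\chi_j(SG_j)\ge\Gamma-\zeta$$
for every $S\ge0$ that is independent of the $G_j$ and satisfies $\mathbb ES^2\le1$.

*Proof.* For such $S$ and for $H_j\in\mathcal H_j$, put
$$\mathcal J(S,H)=s^2+\frac1d\sum_j\min\ \mathbb E\big[|y-\mu_j|^2-2(y-\mu_j)\cdot SG_j\big],$$
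where the minimum is over couplings of $y\sim H_j$ with $SG_j$. When $\mathbb ES^2=1$, this equals $\frac1d\sum_jW_2^2(H_j,\mu_j+SG_j)$. The largest possible value of $\mathbb E[(y-\mu_j)\cdot SG_j]$ is nonnegative and scales linearly with $S$. Thus allowing $\mathbb ES^2<1$ does not lower the infimum, and $\inf\mathcal J=\Gamma$.

Kantorovich duality [27, Theorem 5.10] gives
$$\mathcal J(S,H)=\sup_{\phi_1,\dots,\phi_d}\Big\{s^2+\frac1d\sum_j\Big(\mathbb E\chi_j(SG_j)-\int\phi_j\,dH_j\Big)\Big\}.$$
The law of $S$ and the $H_j$ range over a weakly compact convex set. The expression in braces is affine and continuous on this set, since $\chi_j$ is Lipschitz and $\mathbb ES^2\le1$. It is concave and continuous in the $\phi_j$.

By Sion's minimax theorem [24], we may exchange the infimum and the supremum. Choose the $\phi_j$ within $\zeta$ of optimal, and subtract $\max_{H\in\mathcal H_j}\int\phi_j\,dH$ from each $\phi_j$. ∎

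**Lemma 4.10 (Gaussian approximation).** Let $h_j:\mathbb R^q\to\mathbb R$ be deterministic 4-Lipschitz functions. For deterministic $a\in\mathbb R^R$, set $\bar h_j(a)=\mathbb Eh_j((Ta)_j)$. Then
$$\big|\bar h_j(a)-\mathbb Eh_j(|a|G_j)\big|\le C_1\|a\|_3, \tag{7}$$
and, for every $\Lambda>0$,
$$\mathbb E\sup_{|a|\le\Lambda}\frac1d\sum_j\big(h_j((Ta)_j)-\bar h_j(a)\big)\le12\Lambda\sqrt{R/d}. \tag{8}$$

*Proof.* Convolve $h_j$ with $\mathcal N(0,t^2I)$. This changes it by at most $4t\sqrt q$, and makes its third directional derivatives at most $8/t^2$.

In $(Ta)_j=\sum_ia_i\xi_{ij}$, replace the summands one at a time by independent Gaussians with the same covariance. By Lemma 4.3 and Taylor's formula, the total error for the smoothed function is at most $C_1\|a\|_3^3/t^2$. Taking $t=\|a\|_3$ proves (7).

For (8), the columns are independent, so we may symmetrize. Maurer's vector contraction inequality [16] states that, for $\ell$-Lipschitz functions $h_j$ and maps $f_j$ into $\mathbb R^q$,
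$$\mathbb E\sup_a\sum_j\epsilon_jh_j(f_j(a))\le\sqrt2\,\ell\ \mathbb E\sup_a\sum_j\boldsymbol\epsilon_j\cdot f_j(a).$$
Here the $\epsilon_j$ are independent signs, and the $\boldsymbol\epsilon_j\in\{\pm1\}^q$ are independent sign vectors. The left side of (8) is thus at most
$$\frac{8\sqrt2\,\Lambda}d\ \mathbb E\Big(\sum_i\Big(\sum_j\boldsymbol\epsilon_j\cdot\xi_{ij}\Big)^2\Big)^{1/2}\le\frac{8\sqrt2\,\Lambda}d\sqrt{Rd}.\qquad∎$$

*Proof of (ii).* Take $\phi_j$ and $\chi_j$ from Lemma 4.9. Call $\mathbf x$ **regular** if
$$\frac1d\sum_j|(Ta)_j|\le2\quad\text{for all }|a|\le1,$$
$$\frac1d\sum_j\chi_j((Ta)_j)\ge\frac1d\sum_j\bar\chi_j(a)-\zeta\quad\text{for all }|a|\le4/\zeta .$$
Apply (8) to $|\cdot|$ and to $-\chi_j$. The suprema are nonnegative, and $\mathbb E|(Ta)_j|\le|a|$. By Markov's inequality, $\mathbf x$ fails to be regular with probability at most $C_1\sqrt{c_0}$.

Fix a regular $\mathbf x$, and write $\mathbb E'$ for expectation conditional on it. The first regularity condition gives
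$$|b|=\sup_{|a|\le1}\langle\tilde Y,Ta\rangle\le4 .$$
Set $\kappa=(\mathbb E'|b|^2)^{1/2}$ and $a=b/(\kappa+\zeta)$. Then
$$|a|\le4/\zeta,\qquad\mathbb E'|a|^2\le1,\qquad\mathbb E'\langle\tilde Y,Ta\rangle=\frac{\kappa^2}{\kappa+\zeta}\ge\kappa-\zeta .$$
By (6) with $\Pi=0$ and Jensen's inequality, $\mathbb E'\rho\le\kappa$. Validity gives $\mathbb E'\phi_j(Y_j)\le0$. Consequently,
$$\begin{aligned}
\mathbb E'\big[\|\tilde Y\|^2-2\rho\big]
&\ge\mathbb E'\big[\|\tilde Y\|^2-2\langle\tilde Y,Ta\rangle\big]-2\zeta\\
&\ge\mathbb E'\,\frac1d\sum_j\chi_j((Ta)_j)-2\zeta\\
&\ge\mathbb E'\,\frac1d\sum_j\bar\chi_j(a)-3\zeta\\
&\ge\Gamma-s^2-4\zeta-C_1\mathbb E'\|a\|_3 .
\end{aligned}$$
The second line uses the definition of $\chi_j$, and the third uses regularity. The last line uses (7) and Lemma 4.9 with $S=|a|$.

By Hölder's inequality,
$$\mathbb E'\|a\|_3\le(\mathbb E'\|a\|_\infty)^{1/3}(\mathbb E'|a|)^{2/3}\le(\mathbb E'\|b\|_\infty/\zeta)^{1/3}.$$

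We now average over $\mathbf x$. By (5), the quantity $\mathbb E_Q\|\tilde Y\|^2-2\rho$ is always at least $-9$, so irregular arrays cost at most $C_1\sqrt{c_0}$. Equation (5), Jensen's inequality and Lemma 4.8 give
$$\mathbb E\operatorname{Fr}^2(P^*,Q)\ge\Gamma-4\zeta-C_1\sqrt{c_0}-C_1\big(k\sqrt{(\log d)/d}+n\delta\big)^{1/3}.$$

By (2) and the assumption of (ii),
$$k\sqrt{(\log d)/d}\le4qc/c_0+6\zeta^{-2}\sqrt{(\log d)/d}.$$
Choose $c_0$ small, then $c$ small, and then $C$ large, so that the total loss from $\Gamma$ is at most $3\eta/4$. Lemma 4.4 proves (ii). The choices of constants for (i)–(iv) are compatible, which completes the proof of Theorem 3.1. ∎

## 5 Numerical Evaluations

In this section, we evaluate the two error levels from their closed forms. The constants $c$ and $C$ are not optimized, so these values describe the asymptotic regimes.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For centered columns of variance $s^2$ and range $[-1,1]$, Proposition 3.2 gives
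$$\Gamma=2\big((1+s^2)\bar\Phi(1/s)-s\varphi(1/s)\big).$$

For balanced binary columns with outputs restricted to $\{\pm1\}$, the cost for a given $S$ is
$$\mathbb E(|SG|-1)^2=2-2\sqrt{2/\pi}\ \mathbb ES ,$$
where $G$ is standard normal. It is smallest at $S=1$, so taking signs of a Gaussian is optimal.

| Columns | Valid outputs | $\Gamma_0$ | $\Gamma$ |
|---|---|---|---|
| Balanced $\pm1$ | $[-1,1]$ | $1$ | $0.151$ |
| Balanced $\pm1$ | $\{\pm1\}$ | $2$ | $0.404$ |
| Uniform on a fine grid in $[-1,1]$ | $[-1,1]$ | $0.333$ | $0.008$ |

For example, take balanced binary columns, binary outputs, $r=d$ and fixed $m$. The minimax squared error falls from $2$ to $0.404$ when $n\varepsilon$ is of order $d$, up to logarithms. It stays there until $n\varepsilon$ is of order $d^{3/2}$, and then falls to zero.

## 6 Related Work

### 6.1 Privacy from the Randomness of Generation

Miura et al. [19] posed the question for the Gaussian generator. Lemma 4.1 follows their use of the formula in [12]. Blocki et al. [2] had earlier shown that Gaussian random projections are private under a spectral lower bound.

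Related guarantees are known for GAN samples [15], for noiseless reweighting on the Boolean cube [3], and for synthetic outputs of linear regression [21]. Min and Shen [17] obtain release capacities of order $n^2$ for generators trained by noisy gradient descent with a fixed number of parameters. These works analyze particular generators. Our lower bounds apply to every fitting procedure.

### 6.2 Private Sampling and Covariance Estimation

Raskhodnikova et al. [23] showed that private sampling can need less data than private learning. Gaussian sampling was developed in [6, 11, 14].

The closest result is due to Zare Moayedi, Yassaee and Ebrahimi [28]. For Gaussian inputs and small $\delta$, they show that $\tilde\Theta(m+d\sqrt m/\varepsilon)$ inputs are necessary and sufficient to generate $m$ records that are jointly accurate in total variation. Our threshold in (i) and (iii) has the same $d\sqrt m$ form when $r=d$ and $m\le d$. Our lower bound needs only nontrivial accuracy of second moments, our upper bound holds for arbitrary bounded tables, and both depend on the rank. The level $\Gamma$ and the second transition arise from the validity constraint, which is absent in their setting.

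Dwork et al. [9] established the $r\sqrt d$ scale for publishing a principal subspace. Part (iv), and part (i) for $m=\infty$, are versions of their results for our error measure. To our knowledge, the optimal error $\Gamma$ in the middle regime and the joint dependence on $m$ and $r$ are new.

### 6.3 Lower Bound Techniques

Fingerprinting lower bounds for approximate differential privacy originate with Bun, Ullman and Vadhan [5]. Identity (3) is a Dirichlet version of the Beta-prior argument of Steinke and Ullman [25].

The constant $2/\pi$ for Gaussian sign rounding is classical [20]. The alternative between a large coefficient and a nearly Gaussian linear form is standard in hardness of approximation, for example in Briët, Regev and Saket [4]. We use it with a transport dual to handle arbitrary columns.

Ullman and Vadhan [26] proved that accurate private synthetic data for two-way marginals are computationally hard to generate, assuming one-way functions. Our bounds concern sample size and hold for unlimited computation.

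## 7 Conclusion

In this paper, we determined the minimax Fréchet error of private generators that publish only samples, up to logarithmic factors in the sample size (Theorem 3.1). Hiding the model reduces the required sample size from $r\sqrt d/\varepsilon$ to $\sqrt{drm}/\varepsilon$ when $m\le r$. The reduction is available down to the Gaussian error $\Gamma$ and no further, and a noise-free Gaussian generator attains it. In particular, Gaussian sampling followed by clipping is optimal over a polynomially wide range of sample sizes (Corollary 3.3).

The accuracy guarantee concerns the model from which the records are drawn. A table with far fewer than $r$ rows cannot itself reproduce a general covariance of rank $r$. The generator in (iv) is not claimed to be efficient. The logarithmic factors, the error inside the two transition windows, and the dependence on the attribute dimension $q$ remain open.

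## References

1. B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, K. Talwar. Privacy, accuracy, and consistency too: a holistic solution to contingency table release. PODS, 2007.
2. J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
3. M. Boedihardjo, T. Strohmer, R. Vershynin. Private sampling: a noiseless approach for generating differentially private synthetic data. arXiv:2109.14839.
4. J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413.
5. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
6. A. Cheu, D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512.
7. D. Dowson, B. Landau. The Fréchet distance between multivariate normal distributions. J. Multivariate Anal. 12, 1982.
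8. C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. 9, 2014.
9. C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. STOC, 2014.
10. M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. Math. Nachr. 147, 1990.
11. B. Ghazi, X. Hu, R. Kumar, P. Manurangsi. On differentially private sampling from Gaussian and product distributions. NeurIPS, 2023.
12. M. Gil, F. Alajaji, T. Linder. Rényi divergence measures for commonly used univariate continuous distributions. Inform. Sci. 249, 2013.
13. M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler, S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. NeurIPS, 2017.
14. V. Iverson, G. Kamath, A. Mouzakis. Optimal differentially private sampling of unbounded Gaussians. COLT, 2025.
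15. Z. Lin, V. Sekar, G. Fanti. On the privacy properties of GAN-generated samples. AISTATS, 2021.
16. A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
17. R. Min, X. Shen. Privacy and release size in synthetic data: optimal disclosure power. arXiv:2612.18601.
18. I. Mironov. Rényi differential privacy. CSF, 2017.
19. T. Miura, T. Shibahara, M. Kii, A. Ichikawa, J. Yamamoto, K. Chida. On Rényi differential privacy in statistics-based synthetic data generation. arXiv:2303.17849.
20. Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. 9, 1998.
21. C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Privacy amplification through synthetic data: insights from linear regression. ICML, 2025.
22. R. Powers, E. Størmer. Free states of the canonical anticommutation relations. Comm. Math. Phys. 16, 1970.
23. S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS, 2021.
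24. M. Sion. On general minimax theorems. Pacific J. Math. 8, 1958.
25. T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
26. J. Ullman, S. Vadhan. PCPs and the hardness of generating synthetic data. J. Cryptology 33, 2020.
27. C. Villani. Optimal Transport: Old and New. Springer, 2009.
28. R. Zare Moayedi, M. H. Yassaee, J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146.
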